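# Speed Thresholds for Production Scheduling with Changeover Costs and Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a facility that makes many products, one at a time, to meet known dynamic demands. Holding costs, setup costs, changeover costs and changeover times may differ arbitrarily among products, but are constant over time and not sequence dependent. We ask how much faster the facility must be before an algorithm can nearly match the optimal cost of the original facility. The faster facility produces $\alpha$ times as fast, changes over $\beta$ times as fast, and may switch products within a period.

For any fixed $\alpha>1$, $\beta>2$ and $\delta>0$, we give a deterministic quasi-polynomial time algorithm that meets every demand on time at a cost of at most $1+\delta$ times the original optimum. Neither threshold can be lowered unless NP has quasi-polynomial time algorithms. If $\beta<2$, then for every $\alpha$ it is NP-hard to come within a factor $T^{1/40}$, where $T$ is the number of periods. If $\alpha=1$, it is NP-hard to come within some constant factor greater than one, even without changeover times.

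---

Scheduling a shared facility requires deciding both how large each lot should be and where it should fit among the lots of other products. Magnanti and Vachani (1987) attacked this problem with cutting planes and found that, on instances with up to five products, their inequalities removed almost all of the integrality gap. Their larger goal was an efficient method for the general dynamic problem. They assumed that changeovers take no time, although they identified both changeover costs and changeover times as central in practice.

This paper asks when the general problem, with any number of products and with changeover times, can be solved to arbitrary accuracy. Some concession on capacity is unavoidable, and we determine how much. The table gives the answer for stationary, sequence independent data.

| Production speed | Changeover speed | Cost relative to the original optimum |
|---|---|---|
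| $\alpha>1$ | $\beta>2$ | $1+\delta$, in quasi-polynomial time |
| any $\alpha$ | $\beta<2$ | $T^{1/40}$ is NP-hard |
| $\alpha=1$ | any $\beta$ | some constant above 1 is NP-hard |

Only the boundary $\beta=2$, $\alpha>1$ remains undecided. When changeover times are zero, $\beta$ plays no role. For the stationary version of Magnanti and Vachani's model, an arbitrarily small increase in the production rate therefore yields an approximation scheme, and some increase is needed.

The main difficulty is that lots are not given in advance. A decision about one lot changes the next lot of the same product, which may lie far away in time, so a dynamic program appears to need the inventory of every product. We show that, after a small change to an optimal schedule, a short description of the time axis tells every product where to divide its demands into independent segments. The program can then count lots without remembering their products.

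Section 1 reviews related work, and Section 2 states the model and the results. Section 3 describes a class of schedules over which we can optimize. Sections 4 and 5 show that this class contains a nearly optimal schedule. Section 6 proves the lower bounds.

## 1. Literature

Glassey (1968) solved the case of unit changeover costs by dynamic programming, in time exponential in the number of products. Karmarkar and Schrage (1985) and Fleischmann (1990) used Lagrangean relaxation. Magnanti and Vachani (1987) and Magnanti and Sastry (2002) developed facets and reformulations. For models with changeover times, Bruno and Downey (1978) and Salomon et al. (1991) established NP-hardness results, and Cattrysse et al. (1993) proposed a heuristic.

Worst case guarantees are known for related models. Levi, Lodi and Sviridenko (2008) and Li (2017) obtain constant factors for capacitated lot sizing when all products share one ordering cost. Avigdor-Elgrabli and Rabani (2013) obtain a constant factor for reordering buffers, a case with unit changeover costs and no holding costs or changeover times. Woeginger (1998) gives an approximation scheme for a maximum delivery time objective with changeover times. We know of no earlier approximation scheme, at any speed, for the model studied here.

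The comparison of a faster machine with the optimum of a slower one is due to Kalyanasundaram and Pruhs (2000). The closest algorithmic work is that of Im, Li, Moseley and Torng (2015), who combine extra speed with quasi-polynomial dynamic programming to schedule *given* jobs without preemption. Our random offsets adapt the shifting technique of Hochbaum and Maass (1985).

The lower bounds also draw on earlier ideas. Bansal, Charikar, Krishnaswamy and Li (2014) encode several permutations in successive phases to prove a polylogarithmic lower bound for broadcast scheduling. Chen, Li and Liang (2025) use exact sums and three-dimensional matching to show that fixed charge transportation is APX-hard.

## 2. Problem Statement and Formulation

There are $P$ products and $T\ge2$ periods of unit length. We make four assumptions.

**A1:** Product $p$ has a changeover cost $K_p$, a cost $s_p$ per unit of time for maintaining its setup, and a cost $h_p$ per unit of inventory at the end of each period. These costs are nonnegative rationals that do not vary over time.

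**A2:** A setup may be maintained while the facility is idle.

**A3:** A changeover to $p$ takes $\sigma_p\ge0$ periods, where $\sigma_p$ is an integer. It cannot be interrupted, and its cost and length do not depend on the preceding product.

**A4:** As in Magnanti and Vachani (1987), demands are scaled so that $d_{pt}\in\{0,1\}$. They are listed period by period and must be met on time. The facility starts without a setup, and initial and final inventories are zero.

Let $\alpha,\beta\ge1$. A *run* of $p$ is a changeover of length at least $\sigma_p/\beta$, followed immediately by an interval in which the facility is set up for $p$ and produces at a rate of at most $\alpha$. An *$(\alpha,\beta)$-schedule* is a set of nonoverlapping runs in $[0,T]$ that meets the demands. Times and amounts may be fractional.

A $(1,1)$-schedule is *discrete* if its runs consist of whole periods and it produces zero or one unit in each period. We call an instance *feasible* if it has a discrete schedule, and let $v$ be the least cost of one. If all $\sigma_p=0$, this is the stationary case of Magnanti and Vachani's problem CSP, apart from a constant in the objective.

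**Theorem 1.** Fix $\alpha>1$, $\beta>2$ and $\delta>0$. There is a deterministic algorithm that, for every feasible instance satisfying A1–A4, finds an $(\alpha,\beta)$-schedule of cost at most $(1+\delta)v$. Its running time is $2^{(\log T)^{O(1)}}$ times a polynomial in the input length. The exponent depends on $\alpha$, $\beta$ and $\delta$.

**Theorem 2.** Fix $\alpha\ge1$ and $1\le\beta<2$. It is NP-hard to find an $(\alpha,\beta)$-schedule of cost at most $T^{1/40}v$, even if all $K_p=s_p=0$.

**Theorem 3.** There is a constant $\delta_0>0$ such that, for every $\beta$, it is NP-hard to find a $(1,\beta)$-schedule of cost at most $(1+\delta_0)v$, even if all $\sigma_p=s_p=0$.

### Reversing Time

In all proofs we run the clock backward. Each demand becomes a *unit* that *arrives* at the start of a period and may be produced at any later time. Inventory becomes *backlog*, the amount that has arrived but has not been produced. The changeover of a run now follows its production. We number the units of each product in order of arrival. We also discard products without demand, so that $P\le T$.

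## 3. A Dynamic Program for Structured Schedules

Choose a small $\varepsilon$ such that $k=1/\varepsilon\ge16$ is a power of two and

$$\frac{(1+\varepsilon)(1+4\varepsilon)}{1-2\varepsilon}\le\alpha,\qquad \frac{(1-\varepsilon)(1-2\varepsilon)}{2}\ge\frac{1+\varepsilon}{\beta}. \tag{1}$$

We will obtain cost $(1+O(\varepsilon))v$, with an absolute constant.

Integers $q\in[1,T]$ with the same value of $\lfloor\log_{1+\varepsilon}q\rfloor$ form a *size class*. The *nominal size* $\bar q$ is the largest integer in the class of $q$. Let $\Lambda$ be the number of size classes, and put

$$H=\lceil\log_2T\rceil,\qquad M=\frac{2(H+1)}{\varepsilon},\qquad r=\frac{4(M+1)}{\varepsilon^3},\qquad \mu=\frac{\varepsilon}{4r\Lambda}.$$

A *level* is a power of two $\theta$ with $\varepsilon/(2M+2)\le\theta\le T$. Let $L$ be the number of levels and put $\eta=\mu/(12L)$. Later sections fix two more integers, $b=O(L\eta^{-2}\log T)$ and $Q=r^{O(1)}$. All these parameters and their reciprocals are polylogarithmic in $T$.

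By trying zero and polynomially many powers of two, we may assume that we know $V$ with $v\le V\le2v$. Round every positive cost coefficient that is at most $V$ up to the form $(\varepsilon V/T^2)(1+\varepsilon)^i$, with $i\ge0$. Only holding costs can exceed $V$. Products with such costs have no inventory in an optimal schedule, and we raise their holding costs to $\max_p h_p$. The optimal schedule now costs at most $(1+\varepsilon)v+3\varepsilon V$. We use the rounded costs through Section 5.

Partition the products into $O((\varepsilon^{-1}\log (T/\varepsilon))^4)$ *families*. The products of a family have the same costs $K,s,h$, and their changeover times lie in $[\sigma,(1+\varepsilon)\sigma]$ for an integer $\sigma\ge0$.

### Frames and Segments

A *frame* for a family is a rooted tree of depth at most $H$. Its nodes, called *cells*, are intervals of periods. The root is the whole horizon, and each cell other than a leaf is partitioned into at most $b$ children.

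For every level $\theta$, each cell has a *$\theta$-core*. This is a possibly empty subinterval of the cell, contained in the $\theta$-core of its parent. A leaf may also carry a *direct job*, which is a set of consecutive units of one product of the family. A cell is *visible* from a leaf if it lies at most $2k+2$ generations below some cell containing that leaf.

For a product $p$ and a cell $G$, consider the levels $\theta$ for which at least $M\theta$ units of $p$ arrive in the $\theta$-core of $G$. If there are any, the *entry* $e_p(G)$ is the first unit of $p$ that arrives in one of these cores. If a cell has an entry, its parent has an entry that is no later.

An *anchor* is a cell whose depth is a multiple of $k$. Suppose we are given an *offset* $\xi(p,A)\in\{1,\dots,k\}$ for every product and every possible anchor, where an anchor is identified by its depth and first period. The *cut* of $p$ for $A$ is the earliest entry of $p$ among the cells $\xi(p,A)$ generations below $A$, if one exists. This unit arrives in $A$. Since entries are monotone along the tree:

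> **(C)** If a cell $G$ at least $k$ generations below an anchor $A$ has an entry, then $A$ has a cut that is no later than $e_p(G)$.

The cuts divide the units of $p$ into *segments*. A new segment begins at the first unit and at each cut. The *base* of a segment is the leaf in which its first unit arrives.

### Structured Schedules

A *structured schedule* consists of a frame for each family, a plan for each segment, and a timetable. A *plan* partitions the segment into groups of consecutive units, of three kinds.

(i) A *pooled job*. It has a *ready time*, which is the end of a cell visible from the base and is later than the arrival of all its units. A pooled job of $q$ units is scheduled as if its size were $\bar q$.

(ii) A subset of the direct job of a leaf visible from the base.

(iii) A final group of $g$ *riders*. This is allowed if the next segment begins at the cut of an anchor $A$, and the next $Mg$ units of the product exist and arrive in $A$. These units are the *hosts* of the group.

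The *timetable* produces all pooled and direct jobs in nonoverlapping runs, each devoted to one job. It ignores the riders. It obeys the following rules.

- Production rates are at most $\alpha/(1+\varepsilon)$, and changeovers last at least $(1+\varepsilon)\sigma/\beta$.
- A pooled job is not begun before its ready time. The units of a direct job are produced in order and not before they arrive.
- Activity changes only at multiples of $1/Q$, and the output between consecutive multiples is a multiple of $1/Q^2$.
- At most $\Lambda+2$ jobs of a family are *open* at once. A pooled job opens when it is begun, and a direct job opens when its leaf begins. A job closes when its production ends.

The *nominal cost* charges $K$ per run, $s$ per unit of setup time, and $h$ per unit of *nominal backlog* at each period end. A pooled job contributes its arrived units to this backlog up to and including its ready time, and the unproduced part of its nominal size afterward. A direct job contributes its backlog. A rider contributes one unit from its arrival until its last host arrives.

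**Proposition 1.** A structured schedule can be converted into an $(\alpha,\beta)$-schedule whose cost is at most $1+\varepsilon$ times the nominal cost.

**Proof.** Give each unit weight one. Going through the segments in order, divide the total weight of each rider group equally among its hosts. Each share is transferred when its host arrives. Hosts may themselves be riders.

A unit arrives in at most $H+1$ anchors, and each anchor accounts for at most one rider group of the product. By induction on the unit number, no weight exceeds $1+(H+1)(1+\varepsilon)/M\le1+\varepsilon$.

Keep the runs of the timetable. Scale the output of each pooled job so that it produces the total weight of its units. In a direct job, scale the output of each unit to its weight, and omit any unit that no plan assigns to this job. Every demand is now produced exactly once, after its arrival. Rates and backlogs are at most $1+\varepsilon$ times their nominal values. ∎

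**Proposition 2.** Given the offsets, a structured schedule of least nominal cost can be found in time $2^{(\log T)^{O(k)}}$ times a polynomial in the input length.

**Proof.** We first show that the cells visible from a leaf determine the segments based there. A cut that arrives in the leaf belongs to an anchor containing the leaf. By (C), the next cut belongs either to such an anchor or to a maximal anchor lying after the leaf. The largest anchor having that cut is also of one of these two kinds. Each of these anchors is at most $k$ generations below a cell containing the leaf, so visible cells determine its cut. They therefore determine the segments and their permissible plans.

Now sweep the horizon in increments of $1/Q$. The state records the time, the current activity of the facility with any remaining changeover time, and three items for each family:

- the cells visible from the current leaf, with their cores and direct jobs;
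- the number of pooled jobs planned but not begun, by nominal size and ready time, with past ready times merged;
- the open jobs and their remaining amounts, where a pooled job is described only by its nominal size.

On entering a leaf, choose the newly visible cells. Then go through the products, planning each segment based at the leaf one group at a time. Intermediate states record the current product and unit. Charge the backlog of riders, and of pooled jobs up to their ready times, when they are planned. Charge the past backlog of a direct job when it opens. Charge all other costs as time advances.

The leaves from which a cell is visible form an interval that contains the cell. Hence each cell is chosen only once, and every pending ready time remains visible. Ready pooled jobs of one family and nominal size are interchangeable. Paths that end with all work complete therefore correspond to structured schedules, and their lengths are the nominal costs.

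At most $(H+1)b^{2k+3}$ cells are visible from a leaf. A state thus has $(\log T)^{O(k)}$ bits, and a shortest path computation proves the proposition. ∎

We draw the offsets from a distribution in which any $1/\mu$ of them are independent and uniform. Random polynomials of degree less than $1/\mu$ over a field of characteristic two give such a distribution with $T^{O(1/\mu)}$ outcomes. The algorithm tries every outcome and keeps the best schedule. It remains to show that some outcome admits a structured schedule of nominal cost $(1+O(\varepsilon))v$.

## 4. Structure of an Optimal Schedule

Fix an optimal discrete schedule $S$. We may assume that it produces each product's units in order, and that every setup interval begins and ends with production.

Consider one family, and number its runs $1,\dots,n$. The units produced in run $j$ form *lot* $j$. Let $t_j$ be the last production period of run $j$, with $t_0=0$. *Stage* $j$ consists of periods $t_{j-1}+1,\dots,t_j$, except that stage $n$ extends to $T$. Let $B(u)$ be the family's backlog in $S$ at the end of period $u$.

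Let $N_\theta(y)$ be the number of lots $j>y$ that have at least $\theta$ units arriving in stages $1,\dots,y$. If $u$ is in stage $y$, then $B(u)\ge\theta(N_\theta(y-1)-1)$. Consequently,

$$\theta N_\theta(y-1)\le2B(u)\quad\text{whenever }N_\theta(y-1)\ge2. \tag{2}$$

### Epochs, Steps and Pieces

For each level $\theta$, partition the stages into *$\theta$-epochs* $(f,f']$. Starting from $f=0$, let $f'$ be the first $y>f$ with $N_\theta(y)\le\eta(y-f)$. It exists because $N_\theta(n)=0$.

Partition each epoch into *$\theta$-steps* $(g,g']$. Starting from $g=f$, put

$$g'=\min\{f',\ g+\max(1,\lfloor\eta^2(g-f)\rfloor)\}.$$

An epoch has $O(\eta^{-2}\log T)$ steps. Call a step *long* if it has more than one stage. A long step satisfies $g'-g\le\eta^2(g-f)$, so the definition of $f'$ gives

$$g'-g\le\eta N_\theta(y-1)\quad\text{for every stage }y\text{ of a long step }(g,g']. \tag{3}$$

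Thus time is measured coarsely only where many lots are waiting.

Next we break lots that wait through a whole epoch. For every level $\theta$ and $\theta$-epoch $(f,f']$, take each lot $j>f'$ with at least $\theta$ units arriving by stage $f$. Separate these units from the rest of the lot, if there is any. The resulting sets of consecutive units are *pieces*. The last piece of a lot is *final*. For a piece, let $q$ denote its size, $j$ its run, and $c\le j$ the stage in which its last unit arrives.

**Proposition 3.**

(a) If a unit of a piece arrives in a $\theta$-epoch $E$, then fewer than $\theta$ units of the piece arrive before the epoch preceding $E$.

(b) A nonfinal piece has $c<j$. At most $L\eta(y-g)$ nonfinal pieces have $c>g$ and $j\le y$.

**Proof.** If (a) failed, the epoch preceding $E$ would have broken the piece.

A nonfinal piece ends at a break caused by an epoch $(f,f']$ with $c\le f<f'<j$. This epoch causes at most $N_\theta(f')\le\eta(f'-f)$ breaks. Summing over the epochs contained in $(g,y]$ gives (b). ∎

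### The Frame

Our cells are intervals of stages, and the leaves are single stages. For a cell $G$ and a level $\theta$, let $E_1,\dots,E_w$ be the $\theta$-epochs that meet $G$. The $\theta$-core of $G$ is $E_2\cup\dots\cup E_{w-2}$, which is empty if $w<4$.

To form the children of $G$, split its stages in half. For every level, split it also at the endpoints of all steps of $E_1,E_2,E_{w-1},E_w$. The depth is at most $H$, and we take $b$ to be the resulting bound on the number of children.

A child either meets one of these four epochs or lies in $E_3\cup\dots\cup E_{w-2}$. Hence:

> **(F)** If a child of $G$ does not lie in one $\theta$-step, then the $\theta$-core of $G$ contains every epoch that meets the child, together with its predecessor.

A cell with a nonempty $\theta$-core does not lie in one $\theta$-step. Property (F) therefore shows that the cores are nested as required.

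The *level of a size class* with smallest member $q_0$ is defined by $(M+1)\theta\le\varepsilon q_0<2(M+1)\theta$. Every size $q$ in the class satisfies

$$(M+1)\theta\le\varepsilon q,\qquad \bar q\le r\varepsilon^2\theta. \tag{4}$$

For a piece whose size class has level $\theta$, let $Z$ be the largest cell that contains stage $c$ and lies in one $\theta$-step. Let $z$ be the last stage of $Z$. The piece is *direct* if $Z$ is the single stage $j$, and *pooled* otherwise. A direct piece has $c=j$ and so is final. Nothing defined so far depends on the offsets.

### Cuts Within a Piece

Suppose that a piece of product $p$ contains the entry of some cell, and let $\theta$ be a level that defines this entry. Then the cell contains stage $c$. Otherwise the piece would contain all the units of $p$ in the $\theta$-core, at least $M\theta$ of them, and also a unit arriving after $E_{w-1}$. This contradicts Proposition 3(a).

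The cells whose entries lie in the piece therefore form a chain. If there are any, let $G$ be the smallest. Consider the cuts that lie in the piece and are not its first unit. Call such a cut *free* if it is the entry of a proper ancestor of $G$. Any other such cut equals $e_p(G)$, and if there is one we call the piece *bad*.

The units of the piece that precede its last free cut are its *riders*. The remaining units form its *body*. If there is no free cut, the body is the whole piece. The body meets two segments if the piece is bad, and one otherwise.

**Proposition 4.**

(a) Any $t\le1/\mu$ given pieces are all bad with probability at most $\varepsilon^t$.

(b) The riders of a piece that lie in one segment form a group of kind (iii). Their hosts arrive by the end of $G$.

(c) If a piece has at least $(M+1)\theta$ riders, for any level $\theta$, then $G$ lies in a long $\theta$-step.

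(d) The cell $Z$ is visible from the base of every segment that meets the body.

**Proof.** (a) Let $A$ be the anchor between $1$ and $k$ generations above $G$. The piece is bad only if $\xi(p,A)$ equals this number of generations and the cut of $A$ lies in the piece. Two pieces cannot both be bad through the same pair $(p,A)$. Independence gives the bound.

(b) Let $\theta$ define $e_p(G)$, and let this unit arrive in the $\theta$-epoch $E$. By (F), the $\theta$-core of the parent of $G$ contains $E$ and its predecessor. A free cut is no later than the first unit of $p$ in this core. By Proposition 3(a), fewer than $\theta$ units of the piece precede the cut.

At least $M\theta$ units of $p$ arrive in the $\theta$-core of $G$, and none precedes the cut. There are thus enough hosts by the end of $G$. They arrive in the anchor of the cut, because that anchor contains both the cut and $G$.

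(c) Write the last free cut as $e_p(G')$, where $G'$ is a proper ancestor of $G$. Suppose that the child of $G'$ containing $c$ does not lie in one $\theta$-step. By (F) and Proposition 3(a), at least $M\theta$ riders arrive in the $\theta$-core of $G'$. These riders precede $e_p(G')$, contrary to the definition of an entry. So $G$ lies in one $\theta$-step. The step is long because $G$ has a nonempty core and hence more than one stage.

(d) We may assume that $Z$ has depth greater than $2k+2$. Let $\theta$ be the level of the size class, let $G_1$ be the grandparent of $Z$, and let $G_2$ be the parent of $G_1$. The parent of $Z$ does not lie in one $\theta$-step. By (F), Proposition 3(a) and (4), at least $M\theta$ units of the piece arrive in the $\theta$-core of $G_1$. Thus $e_p(G_1)$ exists and is no later than the last unit of the piece.

Let $A$ be the anchor between $k$ and $2k-1$ generations above $G_2$. By (C), its cut is no later than $e_p(G_2)$. If the piece is bad, then $e_p(G_2)$ strictly precedes $e_p(G)$: either $e_p(G_1)$ precedes the piece, or $G_2$ is a proper ancestor of $G$.

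Every segment meeting the body therefore begins at or after the cut of $A$. It also begins no later than stage $c$, so its base lies in $A$. Finally, $Z$ is at most $2k+2$ generations below $A$. ∎

We can now specify the plans. Riders form groups of kind (iii). The body of a direct piece is the direct job of leaf $j$. The body of a pooled piece gives one pooled job in each segment that it meets, ready at the end of $Z$.

## 5. Constructing the Timetable

A pooled piece may become ready too late for its own run. We therefore let pieces of similar size take one another's places, and use the extra speed to supply a few additional places. Each family will use only time that $S$ gave to it, so the families do not interfere.

### Assigning Pieces to Servers

Fix a family and a size class of level $\theta$. We use two kinds of *servers*.

A pooled piece of the class provides a *berth* in its run if it is final or if $q\ge\sigma/\varepsilon$. A berth in run $j$ can serve one pooled piece of the class with $z<j$.

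If $\theta\le\sigma/\varepsilon$, call every run *eligible*. Otherwise, call run $j$ eligible if at least $\theta$ units of its lot arrive before stage $j$. In this second case, (4) shows that every pooled piece of the class provides a berth. Divide the eligible runs, in order, into *blocks* of $1/\mu$ runs, discarding any remainder. A block whose first run is $j$ can serve one pooled piece of the class with $z<j$.

Order the pooled pieces of the class as $S$ produces them. A *prefix at stage $y$* is an initial set $\mathcal A$ in this order that contains all pieces from runs before $y$ and none from runs after $y$. *Its servers* are the berths provided by $\mathcal A$ and the blocks contained in runs $1,\dots,y-2$.

**Proposition 5.** All pooled pieces of the class can be matched to distinct servers so that, for every prefix $\mathcal A$ at every stage $y$, at least $|\mathcal A|-16\eta N_\theta(y-1)$ of its servers are matched. The matching does not depend on the offsets.

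**Proof.** The server sets of the prefixes form a chain. Augmenting a matching never unmatches a server, so there is one matching that is maximum on every set of the chain.

Fix a prefix and write $N=N_\theta(y-1)$. The neighborhoods of the servers are nested. By König's theorem there is an $x\in\{1,\dots,y\}$ such that the number of matched servers of the prefix equals the number of pieces with $z<x$ plus the number of its servers that begin after run $x$.

Let $m$ be the number of eligible runs among $x,\dots,y-1$. At least $\mu m-3$ blocks lie within runs $x+1,\dots,y-2$. Let $X$ count the pieces of $\mathcal A$ that have $z\ge x$ and provide no berth after run $x$. The shortfall $\Delta$, which is $|\mathcal A|$ minus the number of matched servers, satisfies

$$\Delta\le X-\max(0,\mu m-3).$$

We may assume that $\Delta\ge1$. Then $X\ge1$, and so $\Delta\le4X-\mu m$.

Let $(g,g']$ be the $\theta$-step containing $x$. Put $D=g'-g$ if this step is long and $D=0$ otherwise. Every piece counted by $X$ has $c>g$. The final pieces among them have $j\le x$. There are at most $D$ of these, since in a step of one stage such a piece would be direct.

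The nonfinal pieces have $j\le x+m$. Indeed, either all runs are eligible and $x+m=y$, or all pieces provide berths and $j\le x$. Proposition 3(b) now gives

$$X\le D+L\eta(D+1+m).$$

Each lot counted by $N_\theta(x-1)$ is either counted by $N$ or belongs to one of the $m$ eligible runs. By (3), $D\le\eta(N+m)$. Hence $X\le2\eta N+3L\eta(m+1)$. Since $12L\eta=\mu$, we obtain $\Delta\le8\eta N+\mu$. As $\mu\le1/2\le\Delta/2$, it follows that $\Delta\le16\eta N$.

Finally, take $y=n$ and the prefix of all pieces. Then $N\le1$ and $16\eta<1$, so every piece is matched. ∎

### Placing the Jobs

Initially give every changeover length $(1-\varepsilon)\sigma/2$.

**Direct jobs.** Produce their units at the same times as $S$ does, and follow them with a changeover.

**Berths.** Consider a berth provided by a piece of size $q$. It begins when $S$ begins to produce that piece. The one or two jobs matched to it have total nominal size at most $(1+\varepsilon)\bar q\le(1+\varepsilon)^2q$. Produce them at rate $1+4\varepsilon$, each followed by a changeover.

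Production takes at most $(1-\varepsilon)q$, and the changeovers take at most $\sigma$. For a nonfinal piece, $\sigma\le\varepsilon q$, so everything fits in the time that $S$ spent on the piece. For a final piece, we may also use the original changeover time.

**Blocks.** Call a run *good* unless its final piece provides a berth that is matched to a bad piece. By Proposition 4(a), the probability that at least half the runs of a given block are not good is at most

$$2^{1/\mu}\varepsilon^{1/(2\mu)}\le2^{-1/\mu}\le\frac1{4T}.$$

There are at most $\Lambda\mu T\le T$ blocks over all families and classes. With probability at least $3/4$, every block has at least $1/(2\mu)$ good runs. Assume that this occurs.

We assign $2r$ good runs to each block, with no run assigned twice. To see that this is possible, spread each block's requirement evenly over its good runs. A run lies in at most $\Lambda$ blocks and receives load at most $4r\mu\Lambda<1$. Integrality of bipartite matching gives the assignment.

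Divide each job matched to a block into $r$ equal portions. By (4), each has size at most $\varepsilon^2\theta$. Produce the portions at rate one, one in each assigned run, finishing the first job before starting the second. There are two cases.

*Case 1: $\theta\le\sigma/\varepsilon$.* Since run $j$ is good, its other work, including changeovers, ends by $t_j+(1-\varepsilon)\sigma/2$. The portion takes at most $\varepsilon\sigma$. It fits, with its own changeover, before $t_j+\sigma$.

*Case 2: $\theta>\sigma/\varepsilon$.* Put $w=\lceil\theta\rceil$. The setup interval of the run has at least $w$ periods. Compress all activity in its first $w$ periods uniformly into the last $(1-2\varepsilon)w$ units of that time. The portion and its changeover fit in the $2\varepsilon w$ units freed at the front. Compression moves no production earlier.

By (1), all rates and changeover lengths are permissible. A family has at most one open direct job, one open job in a berth, and one open job in a block for each size class. All times and rates in the construction are rational, with a common denominator determined by $\varepsilon$ and $r$ and polynomial in $r$. We take $Q$ to be this denominator. We have constructed a structured schedule.

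### Proof of Theorem 1

We bound the nominal cost for one family.

*Changeover and setup costs.* There are at most $(1+L\eta)n$ pieces. Blocks add at most $2r\mu\Lambda n\le\varepsilon n$ runs. Bad pieces add at most $2\varepsilon n$ runs in expectation. Pooled jobs are produced at rate at least one, and direct jobs use no more setup time than in $S$. Total setup time therefore grows by a factor of at most $1+\varepsilon$.

For holding costs, we first ignore two sources of delay: the changeover between the two jobs of a bad piece in a berth, and compression. Fix the end of a period $u$ in stage $y$.

*Pooled pieces.* Fix a size class. For a pooled piece $\pi$, let $a_\pi$ be the number of its units that have arrived and $\lambda_\pi$ the fraction that $S$ has produced.

If $\pi$ is matched to the berth of a piece $\pi'$, put $\lambda'_\pi=\lambda_{\pi'}$. If it is matched to a block, put $\lambda'_\pi=1$ when the block lies in runs $1,\dots,y-2$, and $\lambda'_\pi=0$ otherwise. Note that $\lambda'_\pi=0$ if $z\ge y$.

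A berth works at rate $1+4\varepsilon\ge(1+\varepsilon)\bar q/q$, while $S$ works at rate at most one. Apart from riders of pieces with $z<y$, the nominal backlog of these pieces is thus at most

$$\Phi(u)=\sum_{\pi:\,z\ge y}a_\pi+(1+\varepsilon)\bar q\sum_{\pi:\,z<y}(1-\lambda'_\pi).$$

At most one $\lambda_\pi$ is fractional. Apply Proposition 5 to the prefixes with and without that piece, and interpolate. This gives

$$\sum_\pi\lambda'_\pi\ge\sum_\pi\lambda_\pi-\lfloor16\eta N_\theta(y-1)\rfloor.$$

A piece with $z<y$ has arrived in full. Writing $q_\pi$ for the size of $\pi$, we obtain

$$\Phi(u)\le(1+\varepsilon)^2\sum_\pi(a_\pi-\lambda_\pi q_\pi)+2\bar q\lfloor16\eta N_\theta(y-1)\rfloor. \tag{5}$$

The sum is the backlog of these pieces in $S$. By (2) and (4), the last term is at most $64r\varepsilon^2\eta B(u)$. Over all size classes, these terms total at most $\varepsilon B(u)$.

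*Direct pieces and riders.* Direct jobs have the same backlog as their units have in $S$. Consider the riders that are still charged at $u$ and are not included in $\Phi$.

If their piece has $j>y$ and is direct, they are also backlogged in $S$. Suppose that it has $j>y$ and is pooled, so that $z<y$. By Proposition 4(b), $G$ extends beyond $Z$. By Proposition 4(c), (4) and the maximality of $Z$, the piece has fewer than $\varepsilon q$ riders. All $q$ of its units are backlogged in $S$. Such riders therefore total at most $\varepsilon B(u)$.

If the piece has $j\le y$, choose the level $\theta$ for which its number of riders lies in $[(M+1)\theta,2(M+1)\theta)$. By Proposition 4(b) and (c), the stages $c\le j\le y$ lie in one long $\theta$-step $(g,g']$. By Proposition 3(b) and (3), at most $2(g'-g)\le2\eta N_\theta(y-1)$ pieces qualify. By (2), their riders total at most $8(M+1)\eta B(u)$. The sum over all levels is at most $\varepsilon B(u)$.

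So far, the nominal backlog is at most $(1+O(\varepsilon))B(u)$.

*The two delays.* In a berth, the second job of a bad piece is delayed by at most $\sigma$. This adds at most $(1+\varepsilon)\bar q\sigma$ to the backlog summed over periods. The piece already contributes that much to $\sum_u\Phi(u)$, because at least $\sigma$ periods separate $t_z$ from any later run of the family. Since $\Phi$ does not depend on the offsets, the expected addition is $O(\varepsilon)\sum_uB(u)$.

Compressing $w$ periods puts production behind by at most $4\varepsilon w$ at fewer than $w$ period ends. The lot of that run has $w$ units arriving before its stage, and they wait at least $w^2/2$ periods in total in $S$. Each run is compressed at most once, so compression adds at most $8\varepsilon\sum_uB(u)$.

Now sum over the families. The terms caused by bad pieces are nonnegative and have expected cost $O(\varepsilon)v$. By Markov's inequality, they are at most four times their expectation with probability at least $3/4$. With probability at least $1/2$, this event and the event concerning blocks both occur.

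Some choice of offsets therefore admits a structured schedule of nominal cost $(1+O(\varepsilon))v$. Propositions 1 and 2, with $\varepsilon$ small enough, complete the proof. ∎

## 6. Necessity of the Two Thresholds

Both reductions start from three-dimensional matching. An instance has three disjoint sets of $n$ elements and $m$ triples, each with one element from each set. Deciding whether there are $n$ disjoint triples is NP-complete (Karp, 1972). Moreover, there are constants $C$ and $\gamma>0$ such that, for instances with $m\le Cn$, it is NP-hard to distinguish those with $n$ disjoint triples from those with at most $(1-\gamma)n$ (Petrank, 1994).

Time is still reversed. Both reductions use a *blocking product* with $K_0=s_0=\sigma_0=0$ and a large holding cost $h_0$. A period is *blocked* if a unit of this product arrives in it.

### Proof of Theorem 2

We may assume that $m>n$ and that $m$ is large. Put $\Gamma=m^3$ and $W=2\Gamma^{10}$. Since $\beta<2$, there is an integer $\sigma=O(W)$ with

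$$2\sigma/\beta>W+\sigma+2. \tag{6}$$

Let $\Pi=m(2W+\sigma)$ and $h_0=\Gamma^{12}\Pi$. Each triple is a product with holding cost one, changeover time $\sigma$, and no other costs.

A *slot* consists of $W+\sigma$ unblocked periods and is preceded by $W$ blocked periods. There are twelve *phases*. Odd phases have $n$ slots and even phases have $m-n$, so each lasts at most $\Pi$ periods. Phase $i$ is followed by a *gap* of $\Gamma^i\Pi$ blocked periods. Thus $T=O(m^{67})$.

In each phase $i\le11$, every triple has a *request* of $\Gamma^{11-i}$ units. They arrive in the $W$ blocked periods before a designated slot. In an even phase, the first slot is designated.

The six odd phases are assigned two to each of the three sets. Number the elements of each set from $1$ to $n$. If a triple contains element $x$ of a set, its designated slot is $x$ in one of that set's phases and $n+1-x$ in the other.

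Suppose there is a perfect matching. Run its triples in their designated slots in the odd phases, and run the other triples in the even phases. Each run clears a backlog of at most $W$. Produce the blocking product as it arrives. Every request of phase $i$ is completed by the end of phase $i+1$, so

$$v\le\sum_{i=1}^{11}m\Gamma^{11-i}(2+\Gamma^i)\Pi\le33m\Gamma^{11}\Pi=33h_0/m^2.$$

Conversely, consider an $(\alpha,\beta)$-schedule of cost less than $h_0$. It produces some of the blocking product in every blocked period, so no other run contains a whole blocked period. The changeover of a triple lasts more than two periods. Each run of a triple therefore lies in a slot extended by one period on either side, and its production ends before that slot ends. By (6), a slot holds at most one such run.

For each request of phase $i$, the triple must run either in phase $i$, at or after its designated slot, or in phase $i+1$. Otherwise the request waits through the gap after phase $i+1$, at cost $\Gamma^{11-i}\Gamma^{i+1}\Pi=h_0$.

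Two consecutive phases have only $m$ slots, so each triple runs exactly once in them. It follows that one set of $n$ triples fills every odd phase, each triple running at or after its designated slot.

Consider the elements $x$ of these triples in one of the three sets. The two phases of that set give

$$\sum x\le n(n+1)/2,\qquad\sum(n+1-x)\le n(n+1)/2.$$

Both must be equalities. Every one of these triples therefore runs in its designated slot, and so their elements are distinct. They form a perfect matching.

For large $m$ we have $T^{1/40}<m^2/33$. A schedule of cost at most $T^{1/40}v$ would thus decide the matching problem. ∎

### Proof of Theorem 3

Number all the elements from $1$ to $3n$. Put $N=3(3n)^3+1$ and $R=10N^3$. Give element $i$ the size

$$a_i=R+i+i^2N+i^3N^2\in[R,1.1R].$$

A sum of three sizes determines the first three power sums of their indices, and hence the indices themselves. The size of a triple is the sum of the sizes of its elements.

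Each element and each triple is a product whose total demand equals its size. These $m+3n$ products have changeover cost one, no other costs, and no changeover time. Put $h_0=8(m+3n)$. The horizon consists of the following parts, in order:

1. $4R$ blocked periods, in which the units of all triples arrive;
2. $\sum_i a_i$ unblocked periods;
3. $4R$ blocked periods, in which the units of all elements arrive;
4. for each triple, a *bin* of unblocked periods whose length is the size of the triple, followed by one blocked period.

Total demand equals $T$. When $\alpha=1$, the facility must always produce at full rate.

Given a perfect matching, produce its triples in part 2 and their elements in their bins. Produce every other triple in its own bin. This shows that $v\le m+3n$.

Conversely, consider a $(1,\beta)$-schedule of cost at most $m+3n+u$, where $u<m+3n$. The blocking product has backlog less than $1/4$ at each period end. It therefore occupies more than $3/4$ of each blocked period and less than $1/4$ of a time unit in each bin. Every other run meets at most one bin, and the total length of those meeting a bin is within $1/2$ of the bin's length.

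At most $u$ of the other products have more than one run, and together these have at most $2u$ runs. Call a bin *clean* if it meets none of these runs. Each element with a single run meets a bin, and at most three such elements meet any one bin. Hence at least $3n-7u$ elements are produced in single runs that meet clean bins.

In a clean bin, the sizes of the products sum exactly to the bin's length, since all these numbers are integers. If one of the products is an element, the bounds on the sizes force them to be exactly three elements. These must be the elements of the bin's triple. We obtain at least $n-7u/3$ disjoint triples.

If no matching has more than $(1-\gamma)n$ triples, then $u\ge3\gamma n/7$. Any positive $\delta_0<3\gamma/(7(C+3))$ proves the theorem. ∎

## 7. Conclusions

For stationary, sequence independent data, production speed and changeover speed remove different obstacles. Any gain in production speed removes the need to fit lots exactly into the gaps left by other products. Changeovers must become fast enough for two of them to fit where one did. Below that point, no fixed production speed prevents a polynomial loss in cost. Above it, a small number of additional runs allows the products to be planned almost independently.

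The algorithm establishes where these thresholds lie, but its running time is far too large for practical use, and we report no computations. We have not settled the case $\beta=2$, $\alpha>1$, or whether the scheme can be made polynomial. Sequence dependent changeovers would require a further idea, since lots of similar size and cost would no longer be interchangeable.

##
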